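# On the Reproducibility of Principal Features: A Square-Root Law for Layers with Nearly Independent Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Baek and Kolter define the features of a network as the principal components of its last layer. They find that a few features are common to many random seeds and most are rare. We prove that width alone can force this split.

Suppose the $d$ neurons of a layer are i.i.d. and satisfy a moment condition. For Gaussian weights, the condition holds with polynomial activations on arbitrary inputs and with ReLU on nearly orthogonal inputs. Then, among the components above an explicit noise floor, only $\tilde O(\sqrt d)$ have constant correlation with any member of a fixed, polynomially long list of functions. No assumption on the spectrum is needed. For power-law spectra, $\tilde\Omega(d)$ components lie above the floor and the bound is sharp up to logarithms.

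The law is stable under adversarial changes to the layer, so it extends to trained networks. For the pre-activations of a Gaussian-initialized dense layer in any architecture, the bound is $\tilde O(\sqrt{nd})$ after SGD has processed $n$ examples. It is $\tilde O(\sqrt d+(d\mathcal I)^{1/3})$ in expectation for any algorithm that moves the distribution of the weights by $\mathcal I$ nats.

## 1 Introduction

A theory of feature learning needs to say when two networks have learned the same feature. Jiang, Baek and Kolter [1] give a concrete answer. A feature is a principal component of the last-layer activations, and two features are the same if they are strongly correlated. Matching 50 features from each of 20 networks yields 680 clusters. Their framework explains this by letting each model sample from a pool of dominant and rare features in the data.

This raises a prior question. *How many principal features can independently produced models share at all?* If the layer limits this number, an unmatched feature need not reflect anything that one model knows and another does not.

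We answer the question for layers whose neurons are close to independent and whose representation is distributed across neurons. Above a noise floor, the limit is the square root of the width, up to logarithms. The statement is not restricted to pairs of models: no list of polynomially many functions, fixed in advance, can match more components than this. The remaining components therefore do not come from any pool of polynomial size.

The scale is easy to guess. Under a power law, neighboring eigenvalues at rank $j$ differ by a relative amount $1/j$. Sampling $d$ neurons couples them with relative strength $1/\sqrt d$, so perturbation theory stops working at $j\approx\sqrt d$. But this does not show that features stop being reproducible. If every neuron is supported on a single input, the kernel is diagonal and the features are indicators, however small the gaps. The difficulty is to prove that mixing occurs when the coordinates of a neuron are strongly dependent, as they are after a nonlinearity.

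Our bound holds simultaneously for all low-rank changes and all small displacements of the neurons. This lets us treat training without solving its dynamics. For example, consider Bayesian or Langevin training with bounded expected initial loss on $n\le d^{2-c}$ examples. At every training time, the expected number of reproducible pre-activation features above the floor is at most $d^{1-\Omega(c)}$.

## 2 Related Works

**Comparing representations.** Li et al. [2] match neurons across seeds, and [1] matches principal components. Gerasimov et al. [3] observe that unstable sparse autoencoder features lie in reproducible subspaces. Guth et al. [4] model a trained layer as i.i.d. neurons given the earlier layers, and support this model empirically. Paquette et al. [5] study power-law spectra of random feature layers.

**Perturbation of principal components.** The square-root scale is known from the consistency theory of functional PCA [6] and from relative perturbation bounds [7]. Our lower bounds use that standard approach. Our contribution is the converse, for arbitrary spectra, dependent coordinates and perturbed samples.

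**Eigenvectors of random matrices.** Overlaps of sample eigenvectors are computed in [8, 9]. Anisotropic local laws [10] give delocalization for linear images of independent entries, under regularity conditions on the spectrum. Von Soosten and Warzel [11] prove an analogous mixing result for additive Gaussian noise. Like these works, we control eigenvectors through a resolvent. We also borrow from the coherent potential approximation [12] the idea of giving each neuron its own averaged scattering factor. We assume neither independent coordinates nor concentration of quadratic forms in a neuron. The thinning argument that replaces these assumptions is, to our knowledge, new.

## 3 Connecting Features and Neurons

**Notations.** Fix $N$ evaluation inputs. We identify a function on them with its vector of values divided by $\sqrt N$. A layer of width $d$ is a matrix $\Phi\in\mathbb R^{N\times d}$ whose columns are its neurons, and its kernel is $K=\Phi\Phi^\top/d$.

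The *principal features* are orthonormal eigenvectors $u_1,u_2,\dots$ of $K$ with positive eigenvalues, which we call their *variances*. Up to scale, they are the projected representations of [1]. When neurons are centered, inner products between features are Pearson correlations.

A *dictionary* $\mathcal V$ is a fixed set of unit vectors. A feature $u$ is *matched* if $|\langle u,v\rangle|\ge\gamma$ for some $v\in\mathcal V$. By conditioning, $\mathcal V$ may consist of the features of independent models.

We fix $\gamma\in(0,1)$ and $a\ge1$, assume $|\mathcal V|\le d^a$, and take $d$ sufficiently large. Constants may depend on $\gamma$ and $a$. The notation $\tilde O$ hides powers of $\log d$.

**Definitions.** A *reference law* is the distribution of a random neuron $\varphi\in\mathbb R^N$. We use the following quantities.

- $\Sigma=\mathbb E\varphi\varphi^\top\neq0$ is the kernel at infinite width.
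- $L_s$ is the smallest constant with $\|\langle\varphi,v\rangle\|_{L^s}\le L_s\|\langle\varphi,v\rangle\|_{L^2}$ for all $v$. It is large when some function is carried by a small fraction of the neurons.
- $p=(2a+6)\log d$ and $L=L_{2p}$, which we assume finite.
- $d_{\rm eff}(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ is the effective dimension.
- The *noise floor* $\lambda_*$ is the smallest $\lambda\ge d^{-a}\operatorname{tr}\Sigma$ with $d_{\rm eff}(\lambda)\le d/(50pL_4^4)$.

A feature is *resolved* if its variance is at least $\lambda_*$. We write $\mathsf S(\Phi)$ for the number of features that are both resolved and matched.

The floor leaves many features. Suppose that $N\ge d$, that $\Sigma$ has eigenvalues $j^{-\alpha}$ with $1<\alpha<a$, and that $L_4$ is bounded. Then, with high probability, $\Omega(d/\log d)$ features of an i.i.d. layer are resolved (Lemma A.4).

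## 4 A Square-Root Law for Principal Features

Proofs of all statements are in Appendix A.

**Theorem 4.1.** *Let $\bar\Phi$ have $d$ i.i.d. columns from the reference law. With probability at least $1-d^{-a}$, every layer $\Phi=\bar\Phi+R+\Delta$ satisfies*

$$
\mathsf S(\Phi)\le C\log d\,\Big(L\sqrt d\,\log^{3/2}d+\sqrt{rd}+(d\varepsilon)^{2/3}\Big),
$$

*where $r=\operatorname{rank}R$ and $\varepsilon^2=\frac1d\|(\Sigma+\lambda_*)^{-1/2}\Delta\|_F^2$.*

The matrices $R$ and $\Delta$ may be chosen after seeing both $\bar\Phi$ and $\mathcal V$. The constant does not depend on $N$ or $\Sigma$. The next result gives cases in which the first term is $\tilde O(\sqrt d)$.

**Proposition 4.2.** *Let $\varphi(x)=\sigma(w^\top h(x))$, where $w$ is standard Gaussian and $h$ is any fixed map, such as the earlier layers. Then $L_4=O(1)$ and $L=\tilde O(1)$ in each of the following cases.*

1. *$\sigma$ is a polynomial of fixed degree.*
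2. *$\sigma$ is ReLU, $N\ge\sqrt d$, and the vectors $h(x)$ on the evaluation set have pairwise cosines at most $N^{-c}$ in absolute value, for a fixed $c>0$.*

*Both bounds persist under any fixed linear map of $\varphi$, including centering and average pooling.*

The first and third terms of Theorem 4.1 are sharp up to logarithms.

**Proposition 4.3.**

1. *Suppose $N\ge d$, $\Sigma$ has eigenvalues $j^{-\alpha}$ with $1<\alpha<a$, and $L_4$ is bounded. Two independent i.i.d. layers share $\Omega(\sqrt d/\log d)$ resolved features in expectation.*
2. *For $\sqrt d\le s\le cd/\log d$, there are a Gaussian reference law, a dictionary, and a displacement with $(d\varepsilon)^{2/3}=\tilde O(s)$ such that $\mathbb E\,\mathsf S(\bar\Phi+\Delta)=\Omega(s)$.*

**How the proof works.** We cut the spectrum into windows of relative width $\eta$. Quadratic forms of the resolvent concentrate once $\eta$ exceeds $L/\sqrt d$ by a logarithmic factor. A reproducible direction must then be visible in the *expected* resolvent.

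Such a direction cannot rest on neurons that carry much spectral weight in its window, because their randomness would scatter it. The remaining neurons have room for only $O(d\eta^2)$ directions. Summing over the $1/\eta$ windows in an octave gives $O(d\eta)$.

## 5 From Independent Neurons to Trained Networks

Consider any network that contains a matrix $W$ with $d$ rows and uses it only through the product $Wh_\theta(x)$. Here $\theta$ collects all other parameters. The matrix starts with i.i.d. $\mathcal N(0,\sigma_0^2)$ entries, independently of everything else. The training set is fixed and arbitrary, and all layers may be trained.

**Theorem 5.1.** *Train by SGD with any fixed schedule of step sizes, momentum and weight decay. Let $n\ge1$ be the number of examples processed, counted with repetition. Let $c_0\neq0$ be the factor by which weight decay has scaled the initial matrix. Take as reference the neuron $c_0w^\top h_\theta$, with the trained $\theta$ and a fresh row $w$. With probability at least $1-d^{-a}$, the trained pre-activations satisfy*

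$$
\mathsf S\le C\big(\sqrt d\log^3d+\sqrt{nd}\log d\big).
$$

*If $Wh_\theta$ feeds only a linear read-out with $m$ outputs, then $n$ may be replaced by $m$ times the number of steps, for any batch size.*

This includes infinite-width feature learning with a fixed batch size and number of steps. For longer training, we measure how far the law of the weights has moved. Let $\mathcal N$ be the initial law of $W$, and put

$$
\mathcal I=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\theta)\,\|\,\mathcal N\big).
$$

**Theorem 5.2.** *Let any algorithm produce $(\theta,W)$. Take as reference a neuron with the trained $\theta$ and a fresh row.*

1. *The pre-activations satisfy $\mathbb E\,\mathsf S\le C\big(\sqrt d\log^3d+(d\mathcal I)^{1/3}\log d\big)$.*
2. *If a case of Proposition 4.2 holds for almost every $\theta$, the activations satisfy $\mathbb E\,\mathsf S=\tilde O(\sqrt d+d^{3/4}\mathcal I^{1/4})$.*

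Beyond the square-root scale, making $s$ pre-activation features reproducible therefore costs $\tilde\Omega(s^3/d)$ nats. Two standard calculations bound what training spends.

**Proposition 5.3.** *Let $\rho_0$ be the initial law of all parameters $\vartheta=(\theta,W)$, and let $\mathcal L\ge0$ be a loss.*

1. *We have $\mathcal I\le\mathbb E_{\rho_0}\mathcal L$ for the posterior proportional to $e^{-\mathcal L}\rho_0$. The same bound holds at every fixed time for any Markov process that starts from $\rho_0$ and preserves this posterior, such as Langevin dynamics.*
2. *If $\rho_0$ is standard Gaussian and $\mathcal L$ is $C^2$, gradient flow for time $t$ satisfies*
$$
\mathcal I\le\mathbb E\Big[\tfrac12\|\vartheta_t\|^2-\tfrac12\|\vartheta_0\|^2+\int_0^t\operatorname{tr}\nabla^2\mathcal L(\vartheta_s)\,ds\Big].
$$

In the first case, if $\mathcal L$ is a sum of $n$ losses with bounded initial expectations, then $\mathcal I=O(n)$. The bound for pre-activations becomes $\tilde O(\sqrt d+(dn)^{1/3})$. It remains nontrivial until $n$ approaches $d^2$, the number of weights in a square layer.

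## 6 Revisiting the Interaction Tensor

The clustering algorithm of [1] groups features whose correlation exceeds a threshold. We take this threshold to be the constant $\gamma$.

**Corollary 6.1.** *Take $M\le d^{a-1}$ independent layers of width $d$, each with centered i.i.d. neurons and $L=\tilde O(1)$. With probability at least $1-1/d$, all but $\tilde O(\sqrt d)$ resolved features of each layer form singleton clusters. If the top $k$ features of each layer are resolved, they produce at least $M(k-\tilde O(\sqrt d))$ clusters.*

For an example, let all models be linear layers $W_mh(x)$ with independent Gaussian $W_m$ and a common centered map $h$. Let the kernel of $h$ have rank $k=\lfloor d^{0.9}\rfloor$ and nonzero eigenvalues $j^{-\alpha}$, with $1<\alpha<a$.

All these layers span exactly the same functions, so linear heads can give them identical predictions. With high probability, all $k$ features of every layer are resolved. Yet a fraction $1-o(1)$ of each model's features appear in no other model. A shared head followed by a long tail of model-specific features thus does not by itself show that the models have learned different information.

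The two explanations make different predictions. If rare features come from a fixed pool, they recur as more seeds are added. Under Corollary 6.1, the number of clusters grows linearly for polynomially many seeds.

## 7 Conclusion

For distributed layers with nearly independent neurons, width limits the number of reproducible principal features above the noise floor. The limit is $\sqrt d$ up to logarithms, and training can exceed it only at a cost in rank, displacement or information. Comparisons that go deeper into the spectrum should therefore consider subspaces rather than individual components. Appendix B lists what the results do not cover.

## References

[1] Y. Jiang, C. Baek, J. Z. Kolter. On the joint interaction of models, data, and features. arXiv:2306.04793, 2023.

[2] Y. Li, J. Yosinski, J. Clune, H. Lipson, J. Hopcroft. Convergent learning: Do different neural networks learn the same representations? ICLR, 2016.

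[3] G. Gerasimov et al. Unstable features, reproducible subspaces: Understanding seed dependence in sparse autoencoders. arXiv:2606.12138, 2026.

[4] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. JMLR, 2024.

[5] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.

[6] P. Hall, M. Hosseini-Nasab. On properties of functional principal components analysis. JRSS B, 2006.

[7] M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. Adv. Math., 2023.

[8] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. PTRF, 2011.

[9] J. Bun, J.-P. Bouchaud, M. Potters. Overlaps between eigenvectors of correlated random matrices. Phys. Rev. E, 2018.

[10] A. Knowles, J. Yin. Anisotropic local laws for random matrices. PTRF, 2017.

[11] P. von Soosten, S. Warzel. Non-ergodic delocalization in the Rosenzweig–Porter model. Lett. Math. Phys., 2019.

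[12] P. Soven. Coherent-potential model of substitutional disordered alloys. Phys. Rev., 1967.

[13] J. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.

[14] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[15] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[17] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.

## A Full Proof

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable. We first use a Poisson number of neurons. For a Poisson process $\xi$ with finite intensity $\mu$, the Mecke formula states that

$$
\mathbb E\sum_{\psi\in\xi}f(\psi,\xi-\psi)=\int\mathbb Ef(\psi,\xi)\,d\mu(\psi),
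$$

where $\xi-\psi$ is the process with that point removed.

### A.1 Concentration of the resolvent

**Lemma A.1.** *For a bounded complex function $F(\xi)$ and $p\ge2$,*

$$
\|F-\mathbb EF\|_p\le2p^{3/2}\Big\|\Big(\sum_{\psi\in\xi}|F(\xi)-F(\xi-\psi)|^2\Big)^{1/2}\Big\|_p.
$$

*Proof.* First let the points occupy finitely many independent slots, each of which may be empty. Let $Y_j$ be $F$ minus its value with slot $j$ emptied, and let $\mathbb E_j$ condition on the first $j$ slots. The martingale differences of $F$ are $\mathbb E_jY_j-\mathbb E_{j-1}Y_j$.

Burkholder's inequality bounds $\|F-\mathbb EF\|_p$ by $p-1$ times the $L^p$ norm of their square function. The dual Doob inequality gives

$$
\Big\|\sum_j\mathbb E_j|Y_j|^2\Big\|_{p/2}\le\frac p2\Big\|\sum_j|Y_j|^2\Big\|_{p/2},
$$

and likewise with $\mathbb E_{j-1}$. With Jensen's inequality, this proves the claim with constant $2(p-1)\sqrt{p/2}$.

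Now let the number of slots grow so that the binomial count tends to a Poisson count. Both sides converge, since $\sum_j|Y_j|^2$ is at most a constant times the number of points. ∎

Fix an octave $[\lambda,2\lambda)$ with $\lambda\ge\lambda_*$, and rescale all neurons so that $\lambda=1$. Put

$$
D=(\Sigma+I)^{-1},\qquad\psi=D^{1/2}\varphi/\sqrt d,\qquad\mu=d\cdot\mathrm{Law}(\psi).
$$

For every complex vector $y$,

$$
\int|\psi^\top y|^2d\mu\le\|y\|^2,\qquad
\int|\psi^\top y|^{2p}d\mu\le d\Big(\frac{L^2\|y\|^2}d\Big)^p,\qquad
\int\|\psi\|^2d\mu\le d.\tag{1}
$$

Set

$$
\tau=\frac{\gamma^2}{800},\qquad\delta=\frac{\tau^4}{100},\qquad\eta_0=\frac{32p^{3/2}L}{\delta\sqrt d}.
$$

Fix $\eta\in[\eta_0,\delta]$ and $z\in[1,2]$. For a Poisson process $\xi$ of intensity $\mu$, define

$$
A=\sum_{\psi\in\xi}\psi\psi^\top,\qquad H=A-zD,\qquad\omega=1-i\eta,
$$

$$
G=\big(H-i\eta(A+I)\big)^{-1}=(\omega A-zD-i\eta I)^{-1}.
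$$

Then $G^\top=G$ and $\|G\|\le1/\eta$. For real $w$, substituting $w=G^{-1}(Gw)$ gives

$$
\operatorname{Im}w^\top Gw=\eta\,\|(A+I)^{1/2}Gw\|^2.\tag{2}
$$

**Lemma A.2.** *For fixed real $w$, the variable $F=w^\top Gw$ satisfies $\|F-\mathbb EF\|_p\le(\delta/e)\operatorname{Im}\mathbb EF$. In particular, $|F-\mathbb EF|\le\delta\operatorname{Im}\mathbb EF$ with probability at least $1-e^{-p}$.*

*Proof.* Let $G_j$ be the resolvent with the point $\psi_j$ removed. Removing it changes $F$ by $\omega(w^\top G_j\psi_j)(\psi_j^\top Gw)$. By (2), the squared changes sum to at most

$$
2\max_j|w^\top G_j\psi_j|^2\cdot\operatorname{Im}F/\eta.
$$

The Mecke formula, (1) and (2) give

$$
\mathbb E\sum_j|w^\top G_j\psi_j|^{2p}\le d\Big(\frac{L^2}{d\eta}\Big)^p\,\mathbb E(\operatorname{Im}F)^p.
$$

Apply Lemma A.1 and Cauchy–Schwarz, using $d^{1/(2p)}\le e^{1/16}$:

$$
\|F-\mathbb EF\|_p\le\frac{4p^{3/2}L}{\eta\sqrt d}\|\operatorname{Im}F\|_p
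\le\frac\delta8\big(\operatorname{Im}\mathbb EF+\|F-\mathbb EF\|_p\big).
$$

Rearranging proves the first claim. Markov's inequality gives the second. ∎

### A.2 A window holds few reproducible directions

The matrix $Q=\eta D^{1/2}(\operatorname{Im}\mathbb EG)D^{1/2}$ is deterministic, real and positive semidefinite. Let $\mathcal Z=\mathcal Z(z,\eta)$ be the span of its eigenvectors with eigenvalue greater than $\tau$.

**Lemma A.3.** $\dim\mathcal Z\le8d\eta^2/(\delta\tau^4)$.

*Proof.* For a deterministic point $\psi$, put

$$
q=\omega^{-1}+\psi^\top G\psi,\qquad\bar q=\mathbb Eq,\qquad t=1/\bar q.
$$

We have $\operatorname{Im}q\ge\eta/2$. Lemma A.2 gives $\|q-\bar q\|_p\le(\delta/e)\operatorname{Im}\bar q$. Let $\Gamma=\eta/\delta$, and call $\psi$ *heavy* if $\operatorname{Im}\bar q\ge\Gamma$ and *light* otherwise.

Fix a unit vector $v\in\mathcal Z$. Put $w=D^{1/2}v$ and $b=\eta\psi^\top Gw/q$. By the Sherman–Morrison formula, $b=\eta\omega\psi^\top G^{+\psi}w$, where $G^{+\psi}$ is the resolvent with $\psi$ added. The Mecke formula and (2) therefore give

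$$
\int\mathbb E|b|^2d\mu=\eta^2|\omega|^2\,\mathbb E\|A^{1/2}Gw\|^2\le2.\tag{3}
$$

We also have the identity

$$
b=t\,\eta\psi^\top Gw-t(q-\bar q)b.\tag{4}
$$

**Step 1: heavy neurons contribute little.** Let $\pi(\psi)=\min(1,\Gamma/\operatorname{Im}\bar q)$. Split $\xi$ into independent Poisson processes $\xi_1$ and $\xi_0$, with intensities $\pi\mu$ and $(1-\pi)\mu$. Let $A_0$ be the part of $A$ from $\xi_0$, and put $g=\eta\,\mathbb E[Gw\mid\xi_0]$. Then $\|g\|\le1$.

Multiply $G^{-1}Gw=w$ by $\eta g^*$, condition on $\xi_0$, and apply the Mecke formula to $\xi_1$:

$$
\eta g^*w=g^*(\omega A_0-zD-i\eta I)g+\int\pi\,(g^*\psi)\,\mathbb E[b\mid\xi_0]\,d\mu.\tag{5}
$$

The first term on the right has nonpositive imaginary part. Insert (4), use $\operatorname{Im}t=-|t|^2\operatorname{Im}\bar q$, and take imaginary parts and expectations. This gives

$$
X:=\int\pi\operatorname{Im}\bar q\;\mathbb E|t\psi^\top g|^2d\mu
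\le\eta+\int\pi\,\mathbb E\big[|t\psi^\top g|\,|q-\bar q|\,|b|\big]d\mu.
$$

Note that $\pi\operatorname{Im}\bar q\le\Gamma$, and that $|t\psi^\top g|$ and $|b|$ are at most $2\|\psi\|/\eta$. In particular, $X$ is finite.

Split the last integral according to whether $|q-\bar q|\le\delta\operatorname{Im}\bar q$. On this event, the inequality $\delta xy\le x^2/2+\delta^2y^2/2$ and (3) bound the contribution by $X/2+\delta^2\Gamma$.

The complementary event has probability at most $e^{-p}$. By Cauchy–Schwarz and (1), it contributes at most $4\delta\Gamma e^{-p/2}d/\eta^2$. This is at most $\delta\Gamma$, since $\eta^{-2}\le d$ and $p\ge8\log d$.

Hence $X\le2\eta+4\delta\Gamma=6\delta\Gamma$. Put $\bar g=\mathbb Eg=\eta\,\mathbb EGw$. Heavy points have $\pi\operatorname{Im}\bar q=\Gamma$, so Jensen's inequality gives

$$
\int_{\rm heavy}|t\psi^\top\bar g|^2d\mu\le6\delta.
$$

By (4), $|\mathbb Eb|\le|t\psi^\top\bar g|+\delta\|b\|_2$. With (3), we obtain

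$$
\Big(\int_{\rm heavy}|\mathbb Eb|^2d\mu\Big)^{1/2}\le\sqrt{6\delta}+\sqrt2\,\delta.\tag{6}
$$

**Step 2: light neurons must carry the direction.** The identity corresponding to (5) without conditioning is

$$
\eta\bar g^*w+\bar g^*(zD+i\eta I)\bar g=\int(\bar g^*\psi)\,\mathbb Eb\,d\mu.
$$

Moreover, $\bar g^*D\bar g\ge|w^\top\bar g|^2\ge(v^\top Qv)^2\ge\tau^2$. Take real parts, and apply Cauchy–Schwarz with (1), (3) and (6):

$$
\tau^2\le\eta+\sqrt{6\delta}+\sqrt2\,\delta+\Big(2\int_{\rm light}|\psi^\top\bar g|^2d\mu\Big)^{1/2}.
$$

The first three terms total at most $5\sqrt\delta=\tau^2/2$. Thus

$$
\int_{\rm light}|\eta\,\psi^\top(\mathbb EG)D^{1/2}v|^2d\mu\ge\tau^4/8.\tag{7}
$$

**Step 3: light neurons have little room.** Sum (7) over an orthonormal basis of $\mathcal Z$. By Bessel's inequality, the symmetry of $G$, and (2), the summed integrand at a light point is at most

$$
\eta^2\,\mathbb E\|G\psi\|^2\le\eta\operatorname{Im}\bar q\le\eta\Gamma.
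$$

Since $\mu$ has mass $d$, we conclude that $(\tau^4/8)\dim\mathcal Z\le d\eta^2/\delta$. ∎

### A.3 Proof of Theorem 4.1

We return to exactly $d$ neurons and write $\bar K=\bar\Phi\bar\Phi^\top/d$.

**Lemma A.4.** *With probability at least $1-8de^{-3p}$, we have $\bar K+\lambda\succeq(\Sigma+\lambda)/2$ for all $\lambda\ge\lambda_*$. On this event, $\bar\Phi$ has at least as many resolved features as $\Sigma$ has eigenvalues exceeding $3\lambda_*$.*

*Proof.* We use the following form of the matrix Bernstein inequality [13, Theorem 7.7.1]. Let $X_j$ be independent, centered and symmetric, with $X_j\preceq BI$ and $\sum_j\mathbb EX_j^2\preceq V$. For $s\ge\|V\|^{1/2}+B/3$,

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Bs/3}\Big).
$$

Define $\psi_j$ at scale $\lambda_*$, and take $X_j=\mathbb E\psi\psi^\top-\psi_j\psi_j^\top$, $B=1/d$ and $s=1/2$. Put $k=d_{\rm eff}(\lambda_*)$.

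Minkowski's inequality gives $\mathbb E\|\psi\|^4\le L_4^4k^2/d^2$. So the variance matrix has trace at most $L_4^4k^2/d$. By Cauchy–Schwarz, its norm is at most $L_4^4k/d\le1/(50p)$. Raising its top eigenvalue to $1/(50p)$ gives a valid $V$ with $\operatorname{tr}V/\|V\|\le k+1$.

This proves the matrix inequality at $\lambda_*$, and hence at every larger $\lambda$. The last claim follows from the min–max principle. ∎

For eigenvalues $j^{-\alpha}$ we have $d_{\rm eff}(\lambda)=O(\lambda^{-1/\alpha})$. This gives the count of resolved features stated in Section 3.

**The good event.** Let $\lambda_+=\max(\lambda_*,\operatorname{tr}\Sigma)$. Consider the $O(\log d)$ octaves that start at $2^j\lambda_*\le\lambda_+$. In each rescaled octave, consider all powers of two $\eta\in[\eta_0,\delta]$ and all $z\in\{1,1+\eta,\dots,2-\eta\}$. There are at most $2\sqrt d$ such pairs.

For $v\in\mathcal V$, let $v^\perp$ be its projection onto $\mathcal Z(z,\eta)^\perp$. Then $(v^\perp)^\top Qv^\perp\le\tau$. In the Poisson model, Lemma A.2 and (2) give

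$$
\|(A+I)^{1/2}GD^{1/2}v^\perp\|\le\sqrt{2\tau}/\eta\tag{8}
$$

except with probability $e^{-p}$. The Poisson count equals $d$ with probability at least $1/(3\sqrt d)$. So (8) fails for $d$ i.i.d. neurons with probability at most $3\sqrt d\,e^{-p}$.

Minkowski's and Markov's inequalities also give $\|\bar\Phi\|_F^2/d\le eL^2\operatorname{tr}\Sigma$, except with probability $e^{-p}$. By a union bound, all these events and that of Lemma A.4 hold with probability at least $1-d^{-a}$. The rest of the proof is deterministic.

**Removing exceptional directions.** Fix an octave and one of the scales $\eta$. Absorb $1/\sqrt d$ into $\Phi,\bar\Phi,R,\Delta$, so that $K=\Phi\Phi^\top$. Put $\Psi=D^{1/2}\bar\Phi$ and $\Theta=D^{1/2}\Delta$. Then

$$
A=\Psi\Psi^\top,\qquad\|\Theta\|_F\le\varepsilon,\qquad A+D\succeq I/2.
$$

Let $U_z$ be the span of the features with variance in $[z,z+\eta)$, and let $U=\bigoplus_zU_z$. For $u\in U$, write $y=D^{-1/2}u$.

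Let $U^\circ\subseteq U$ consist of those $u$ for which $R^\top u=0$ and $y$ is orthogonal to all left singular vectors of $\Theta$ with singular value above $1/4$. Its codimension is at most $r+16\varepsilon^2$. For $u\in U^\circ$,

$$
\|\bar\Phi^\top u\|\le\sqrt2\|u\|+\|y\|/4,\qquad\|y\|^2/2\le\|\bar\Phi^\top u\|^2+\|u\|^2.
$$

It follows that

$$
\|y\|\le4\|u\|,\qquad\|(A+I)^{1/2}y\|\le7\|u\|.\tag{9}
$$

Let $P^\circ$ be the orthogonal projection onto $U^\circ$, and define $\mathcal Tu=(\Delta^\top P^\circ u,\ \Theta\Phi^\top u)$ on $U$. Since $\Delta^\top=\Theta^\top D^{-1/2}$, (9) gives $\|\mathcal T\|_F^2\le18\varepsilon^2$.

Let $U_z'$ consist of the vectors $u\in U_z\cap U^\circ$ such that:

- $R\Phi^\top u=0$;
- $u\perp\mathcal Z(z,\eta)$;
- $u$ is orthogonal to the right singular vectors of $\mathcal T|_{U_z}$ with singular value above $\eta$.

The spaces $U_z$ are mutually orthogonal, so the last condition removes at most $18\varepsilon^2/\eta^2$ dimensions in total. With Lemma A.3,

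$$
\sum_z(\dim U_z-\dim U_z')\le C\big(d\eta+r/\eta+\varepsilon^2/\eta^2\big).\tag{10}
$$

**The remaining directions are unmatched.** For $u\in U_z'$, the two constraints involving $R$ give

$$
Hy=D^{1/2}(K-z)u-\Theta\Phi^\top u-\Psi\Delta^\top u.
$$

Since $\|(A+I)^{-1/2}\Psi\|\le1$, we obtain $\|(A+I)^{-1/2}Hy\|\le3\eta\|u\|$. For every $v\in\mathcal V$, (8) and (9) now yield

$$
|\langle u,v\rangle|=\big|y^\top\big(H-i\eta(A+I)\big)GD^{1/2}v^\perp\big|
\le10\sqrt{2\tau}\,\|u\|=\frac\gamma2\|u\|.
$$

A matched feature in $U_z$ therefore has a component of norm at least $\gamma/2$ orthogonal to $U_z'$. The features are orthonormal, so the number of matched features in the octave is at most $4/\gamma^2$ times the bound in (10).

**Choosing the scale.** Let $\eta_*=\max\{\eta_0,\sqrt{r/d},(\varepsilon^2/d)^{1/3}\}$, and round it up to a power of two $\eta$. If $\eta\le\delta$, then (10) is $O(d\eta_*)$. Otherwise the trivial bound $d$ is $O(d\eta_*)$. Summing over octaves gives the claimed bound for variances up to $\lambda_+$.

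The number of features with variance above $\lambda_+$ is, in the original scaling, at most

$$
r+\frac{\|\bar\Phi+\Delta\|_F^2}{d\lambda_+}\le r+6L^2+4\varepsilon^2.
$$

It is also at most $d$. It is therefore $O(\sqrt{rd}+L\sqrt d+(d\varepsilon)^{2/3})$, which completes the proof. ∎

### A.4 Proof of Proposition 4.2

Let $T_\kappa$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $j$ by $\kappa^j$. Gaussian hypercontractivity gives $\|T_{1/\sqrt s}f\|_s\le\|f\|_2$ for $s\ge2$. Polynomials of degree $m$ therefore have $L_s\le s^{m/2}$, which proves the first case. A fixed linear map cannot increase $L_s$.

For ReLU, homogeneity reduces the problem to sums $\sum_nv_n\sigma(Z_n)$, where the $Z_n$ are standard Gaussians with correlations at most $\rho=N^{-c}$ in absolute value. Let $s=O(\log d)$ be even and let $m=\lceil2/c\rceil$. For large $d$, we have $N(s^2\rho)^{m+1}\le1$.

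Split $\sigma$ into its Hermite part of degree at most $m$ and a remainder $f\ne0$. The two resulting sums are orthogonal, and the first is covered by the polynomial case. The second, $Y=\sum_nv_nf(Z_n)$, satisfies

$$
\mathbb EY^2\ge(1-N\rho^{m+1})\|f\|_2^2\|v\|^2\ge\tfrac12\|f\|_2^2\|v\|^2.
$$

Put $\kappa^2=s\rho$. By diagonal dominance, any $s$ or fewer of the variables can be written as $Z_n=\kappa Z_n'+\sqrt{1-\kappa^2}\,Z_n''$. Here the $Z_n'$ are jointly Gaussian with unit variance, and the $Z_n''$ are standard Gaussians independent of each other and of the $Z_n'$. Hölder's inequality and hypercontractivity give

$$
\Big|\mathbb E\prod_nf(Z_n)^{k_n}\Big|\le\prod_n\|T_\kappa f^{k_n}\|_s\le\prod_n\|T_{\kappa\sqrt s}f^{k_n}\|_2.
$$

A factor with $k_n=1$ is at most $N^{-1/2}\|f\|_2$. A factor with $2\le k_n\le s$ is at most $\|f\|_{2s}^{k_n}$.

Expand $\mathbb EY^s$ over the at most $s^s$ patterns of equal indices. Using $\sum_n|v_n|\le\sqrt N\|v\|$ and $\sum_n|v_n|^k\le\|v\|^k$ for $k\ge2$, we get $\|Y\|_s\le s\|f\|_{2s}\|v\|$. Since $\|f\|_{2s}\le C_ms^{m/2}$, it follows that $L_s\le C_m's^{1+m/2}$. ∎

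### A.5 Proof of Proposition 4.3

Let $\sigma_l$ denote the eigenvalues of $\Sigma$. Fix one of them, $\sigma$, with eigenprojection $P$ and distance at least $\kappa$ from the others. Put

$$
B=\operatorname{diag}\big(\max(|\sigma_l-\sigma|,\kappa)^{-1/2}\big),\qquad\beta=\|B(\bar K-\Sigma)B\|.
$$

If $\beta<1/4$, a Neumann series shows that the resolvents of $\bar K$ and $\Sigma$ differ by at most $8\beta/\kappa$ on the circle of radius $\kappa/2$ around $\sigma$. The corresponding spectral projection $\hat P$ of $\bar K$ thus satisfies $\|\hat P-P\|\le4\beta$.

**Part 1.** At rank $j$ we may take $\kappa\asymp\sigma_j/j$. Then $\operatorname{tr}B\Sigma B=O(j\log2j)$. Entry $(l,m)$ of $\bar K-\Sigma$ has variance at most $L_4^4\sigma_l\sigma_m/d$. Bounding $\beta$ by a Frobenius norm gives $\mathbb E\beta^2=O(j^2\log^2(2j)/d)$.

Take $j\le c\sqrt d/\log d$ with $c$ small. With probability at least $1/2$, both layers then have a feature within angle $\frac12\arccos\gamma$ of the $j$th eigenvector of $\Sigma$. These features are resolved and matched.

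**Part 2.** Choose positive integers $J,m$ with $Jm\asymp s$ and $J^2m\asymp d/\log d$, subject to $J^2m\le c'd/\log d$ for a small $c'$. Let $\Sigma$ have eigenvalues $1+j/J$ for $0\le j<J$, each of multiplicity $m$. Take an eigenbasis $(e_l)$ as the dictionary, and let $\kappa=1/J$.

For $d$ Gaussian samples with covariance $\Sigma'$ and $k=\operatorname{tr}\Sigma'/\|\Sigma'\|$, the sample covariance has expected operator-norm error $O(\|\Sigma'\|(\sqrt{k/d}+k/d))$ [14]. For $\Sigma'=B\Sigma B$ we have $\|\Sigma'\|\asymp J$ and $k=O(m\log2J)$. Hence $\mathbb E\beta=O(\sqrt{c'})$, and each cluster has $4\beta\le1-\gamma^2$ with probability at least $1/2$.

In such a cluster, the vectors $u_l=\hat P(P\hat PP)^{-1/2}e_l$ form an orthonormal basis of the range of $\hat P$, with $\langle u_l,e_l\rangle\ge\gamma$. Change $\bar K$ on each such range to have these eigenvectors, with distinct eigenvalues in the same interval. Call the result $K$.

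The layer $\Phi=K^{1/2}\bar K^{-1/2}\bar\Phi$ has kernel $K$, and

$$
\varepsilon^2\le\|K^{1/2}-\bar K^{1/2}\|_F^2\le Jm/J^2=O(s^3\log^2d/d^2).
$$

Since $\Sigma$ has rank at most $c'd/\log d$, we have $\lambda_*=d^{-a}\operatorname{tr}\Sigma<1/2$. The modified features are therefore resolved, and $\mathbb E\,\mathsf S\ge Jm/2$. ∎

### A.6 Trained networks and the interaction tensor

*Proof of Theorem 5.1.* At each step, $W$ is a deterministic multiple of its initial value $W_0$ plus a linear combination of past gradients. Training thus observes $W_0$ only through at most $n$ products $W_0h$ and $n$ products $W_0^\top g$, with adaptively chosen vectors. Let $P$ and $P'$ project onto the orthogonal complements of the vectors $g$ and $h$, respectively.

Condition on all other randomness and on these products. This determines $\theta$. By Gaussian conditioning, applied one product at a time as in [15], $PW_0P'$ has the conditional law of $PW'P'$ for an independent copy $W'$ of $W_0$. Therefore

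$$
\bar W=PW_0P'+W'-PW'P'
$$

has i.i.d. Gaussian entries and is independent of $\theta$.

The matrix $W_0-\bar W$ has rank at most $2n$, so $W-c_0\bar W$ has rank at most $3n$. Apply Theorem 4.1 conditionally on $\theta$, with $L\le\sqrt{2p}$, $r\le3n$ and $\varepsilon=0$.

With a linear read-out $V$ and output gradients $e_i$, a step uses $W$ only through $VW$ and $W\sum_ih_ie_i^\top$. These are $m$ products on each side, and the gradient in $W$ has rank at most $m$. This gives the last claim. ∎

*Proof of Theorem 5.2.* We use two transport inequalities for a law at KL divergence $\mathcal I_0$ from a product law. If the product is standard Gaussian, some coupling has expected squared distance at most $2\mathcal I_0$ [16]. For any product of $d$ factors, some coupling differs in at most $\sqrt{d\mathcal I_0/2}$ coordinates in expectation [17]. We apply both conditionally on $\theta$.

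For pre-activations, a neuron is $Mw/\sigma_0$ for a matrix $M$ with $MM^\top=\Sigma$. Since $\|(\Sigma+\lambda_*)^{-1/2}M\|\le1$, the first coupling gives $\mathbb E\varepsilon^2\le2\mathcal I/d$ with $r=0$.

For activations, the second coupling, applied to the rows of $W$, gives $\mathbb Er\le\sqrt{d\mathcal I/2}$ with $\varepsilon=0$.

Both claims follow from Theorem 4.1 and Jensen's inequality. The failure event contributes at most $d\cdot d^{-a}\le1$. ∎

*Proof of Proposition 5.3.* By the chain rule, $\mathcal I\le\mathrm{KL}(\rho\,\|\,\rho_0)$, where $\rho$ is the law of all trained parameters.

The quantity $\mathrm{KL}(\rho\,\|\,\rho_0)+\mathbb E_\rho\mathcal L$ differs by a constant from the divergence of $\rho$ from the posterior. It is minimized by the posterior and, by data processing, does not increase along the Markov process. Its value at $\rho_0$ is $\mathbb E_{\rho_0}\mathcal L$. Since $\mathcal L\ge0$, the first claim follows.

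For gradient flow, Liouville's formula gives

$$
\log\rho_t(\vartheta_t)=\log\rho_0(\vartheta_0)+\int_0^t\operatorname{tr}\nabla^2\mathcal L(\vartheta_s)\,ds.
$$

Subtract $\log\rho_0(\vartheta_t)$ and take expectations. ∎

*Proof of Corollary 6.1.* For each layer, condition on the others and use their at most $d^a$ features as the dictionary. Apply Theorem 4.1 and take a union bound over the $M$ layers. Features within a layer are orthogonal, so every unmatched feature is a singleton. ∎

## B Limitations

The results concern principal components above the noise floor and a fixed matching threshold. They do not limit other definitions of features, such as sparse dictionaries. The moment condition is verified for ReLU only on nearly orthogonal inputs. Theorem 5.1 concerns pre-activations and is informative only for $n\ll d$. We have not shown that the rank term or the bounds in terms of $\mathcal I$ are sharp.

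The constants are large, so the theorems give no numerical bound for the ResNets in [1]. Those networks are also trained by many epochs of SGD, for which we have no bound on $\mathcal I$. We have proved that a long tail of unmatched features must appear under the stated hypotheses. How much of the observed tail arises in this way remains an empirical question.
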